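# Which Features of an Outlier-Resistant Conditional Average Treatment Effect Are Free of the Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outlier-resistant estimators of the conditional average treatment effect (CATE) replace the mean in each arm by an M-functional. Without symmetry, their target can change with the loss. We show that the M-functionals of finitely many distributions satisfy no identity beyond those forced by translation and reflection. If the distributions are asymmetric and none is a translate or mirror image of another, then arbitrarily small perturbations of any loss with nondegenerate roots move their M-functionals over a set with nonempty interior. The outcomes need no moments or densities. This gives necessary and sufficient conditions for a finite linear contrast, or for the shape of the CATE curve, to be the same for all bounded, odd, continuous and strictly increasing scores. For two arms with bounded densities, we bound the dependence on the loss from below by the product of the asymmetry and the departure from a pure shift, up to a tail term. Finally, for atomless outcomes and under kernel and propensity score conditions, comparing a fixed loss with a randomly drawn one gives a test for a finite linear contrast that is consistent against every fixed alternative.

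*Key words and phrases:* Asymmetry, Conditional average treatment effect, Inverse probability weighting, M-functional, Specification test.

## 1. Introduction

The conditional average treatment effect (CATE) describes how the effect of a treatment varies with a few covariates of interest. Abrevaya et al. (2015) estimate it by inverse probability weighting (IPW) and kernel smoothing. Because averages are sensitive to outliers, Mo and Wang (2026) instead compute a weighted local M-estimator (Huber, 1964; Härdle, 1984) in each arm and take the difference.

Their estimator targets the CATE when each potential outcome is symmetric given the covariates of interest. Symmetry conditions also underlie the robust methods of Qiu et al. (2026) and Čížek and Čížková (2026). When symmetry fails, different losses may estimate different things. In the application of Mo and Wang (2026), for instance, the Huber estimate rises with age before 40, whereas the Tukey estimate shows no clear trend there. We therefore ask which features of the robust CATE are the same for all losses, and we call these features *loss-free*.

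For one distribution the answer is classical: location functionals all agree exactly under symmetry (Bickel and Lehmann, 1975; Doksum, 1975). For several distributions, sufficient conditions are known. In particular, an asymmetric error law common to all observations biases only the intercept of a robust regression (Carroll and Welsh, 1988). There are tests that compare two fixed losses (Maravina, 2012), but such a comparison checks only finitely many equations. The elicitation literature treats the reverse problem of describing the losses that yield a given functional (Dimitriadis et al., 2022).

A statement about heterogeneity involves at least four distributions, two arms at each of two covariate values. To our knowledge, the identities that can hold among the M-functionals of so many distributions have not been described. Equivariance alone does not settle the matter. Trimmed means are equivariant, yet they are additive in the quantile function and so satisfy many further identities.

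Our contribution has four parts.

- (i) We prove that M-functionals of finitely many distributions satisfy no further identity, linear or not (Theorems 1 and 2). This is the main result.
- (ii) We classify the loss-free finite linear contrasts, and the CATE curves whose shape is loss-free (Corollary 1).
- (iii) For two arms with bounded densities, we prove a quantitative version with an absolute constant, and show that its product form is attained (Theorem 3).
- (iv) Under smoothness conditions, we give a consistent test of whether a finite linear contrast is loss-free (Theorem 4).

Section 2 defines the robust CATE, and Section 3 studies its dependence on the loss. Section 4 develops the test, Section 5 gives two examples, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2. The Robust CATE

### 2.1 Definition and Identification

Let $Y^{(0)},Y^{(1)}$ be the potential outcomes, including any contamination, and let $T\in\{0,1\}$ be the treatment. Let $X$ be the covariates and $X_1\in\mathbb R^d$ the subvector of interest. We observe independent copies of $(T,Y,X)$, where $Y=Y^{(T)}$. Write $\pi_t(X)=P(T=t\mid X)$, and let $F_{t,x}$ be the law of $Y^{(t)}$ given $X_1=x$.

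**Assumption 1.** $(Y^{(0)},Y^{(1)})\perp T\mid X$, and $\pi_0,\pi_1$ are bounded away from zero.

We identify a loss with its derivative, the score. Let $\Psi$ be the class of bounded, odd, continuous and strictly increasing scores. For $\psi\in\Psi$ and any law $F$, the M-functional $\theta_\psi(F)$ is the unique root of $\int\psi(y-\theta)F(dy)=0$. Under Assumption 1,

$$E\left[\frac{1\{T=t\}}{\pi_t(X)}\psi(Y-\theta)\,\Big|\,X_1=x\right]=\int\psi(y-\theta)F_{t,x}(dy).$$

With or without symmetry, the estimating equations of Mo and Wang (2026) therefore define the *robust CATE*

$$\tau_\psi(x)=\theta_\psi(F_{1,x})-\theta_\psi(F_{0,x}).$$

Fix laws $F_1,\dots,F_J$, typically $F_j=F_{t_j,x_j}$, and let $Y_j\sim F_j$. Put $\Theta(\psi)=(\theta_\psi(F_1),\dots,\theta_\psi(F_J))$. A function of $\Theta(\psi)$ is *loss-free* if it is constant over $\psi\in\Psi$.

### 2.2 Identities Forced by Equivariance

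Call $F_j$ and $F_k$ *congruent* if $F_k$ is the law of $\varsigma Y_j+b$ for some $\varsigma\in\{-1,1\}$ and $b\in\mathbb R$. In that case, for every $\psi\in\Psi$,

$$\theta_\psi(F_k)=\varsigma\,\theta_\psi(F_j)+b. \tag{2.1}$$

The case $k=j$, $\varsigma=-1$ says that the M-functional of a symmetric law is its center.

Let $\mathcal A\subset\mathbb R^J$ be the affine space defined by all the equations (2.1), so that $\Theta(\psi)\in\mathcal A$. Its dimension is the number of congruence classes of asymmetric laws among $F_1,\dots,F_J$. One representative of each class supplies a coordinate.

We record these identities by assigning a *type* $\langle F\rangle$ to every law. Choose a representative $P$ of each congruence class of asymmetric laws, and take linearly independent vectors $e_P$. Set

- $\langle F\rangle=e_P$ if $F$ is a translate of $P$;
- $\langle F\rangle=-e_P$ if $F$ is a translate of the mirror image of $P$;
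- $\langle F\rangle=0$ if $F$ is symmetric about some point.

## 3. Dependence on the Loss

In this section, we show that (2.1) accounts for every identity, derive the consequences for the CATE, and quantify the case of two arms.

### 3.1 Free Variation of M-Functionals

We start from a base score $\psi_0$, which need not be bounded or monotone.

**Assumption 2.** $\psi_0$ is an odd Borel function. For each $j$, the function $G_j(\theta)=E\psi_0(Y_j-\theta)$ is finite and continuously differentiable near a point $\theta_j^0$, with $G_j(\theta_j^0)=0$ and $G_j'(\theta_j^0)\ne0$.

**Remark 1.** The score $\tanh$ satisfies Assumption 2 for all laws. So does the $L_2$ score when means exist, and Tukey's score at any nondegenerate root. Huber's score satisfies it when each $F_j$ is atomless and has mass in the linear part of the score at the root.

For a finitely supported positive measure $\nu$ on $[1,2]$ with total mass $\|\nu\|$, put

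$$\psi_\nu(y)=\psi_0(y)+\int\tanh(sy)\,\nu(ds).$$

The perturbation has supremum norm at most $\|\nu\|$ and slope at most $2\|\nu\|$. Hence there is $\epsilon_0>0$ such that, for $\|\nu\|<\epsilon_0$, the function $E\psi_\nu(Y_j-\theta)$ has a nonzero derivative and exactly one root $\theta_j(\nu)$ in a fixed open interval around $\theta_j^0$.

**Theorem 1.** *Let $F_1,\dots,F_J$ be asymmetric and pairwise noncongruent, and let Assumption 2 hold. Then, for every $\epsilon\in(0,\epsilon_0]$, the set*

$$\{(\theta_1(\nu),\dots,\theta_J(\nu)):\|\nu\|<\epsilon\}$$

*contains a nonempty open subset of $\mathbb R^J$.*

Thus, near some small perturbation of the base loss, each location can be moved separately while the others stay fixed. Suppose, for example, that the $2k$ outcome laws at $k$ covariate values are asymmetric and pairwise noncongruent. Then the $k$ values of the robust CATE can be adjusted independently through the loss alone. The open set may be small, and it need not contain $(\theta_1^0,\dots,\theta_J^0)$.

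**Remark 2.** The proof associates with each law a curve in a function space. A score acts as a hyperplane, and the M-functionals are the points where it cuts the curves. An identity would force these points to be linearly dependent. We exclude this by adapting the argument behind the trisecant lemma for algebraic curves (Hartshorne, 1977, Section IV.3). A separate argument, based on the Liouville transformation of second-order differential equations, handles coinciding curves.

A single finite-dimensional family of losses already exhibits this freedom. For $\gamma=(w,s)\in(0,\infty)^{2(J+1)}$, define

$$\psi_\gamma(y)=\sum_{i=1}^{J+1}w_i\tanh(s_iy)\in\Psi. \tag{3.1}$$

**Theorem 2.** *Let $F_1,\dots,F_J$ be arbitrary laws, not all symmetric.*

1. *The set of values $\Theta(\psi_\gamma)$ has nonempty interior in $\mathcal A$. In particular, a real-analytic function on $\mathcal A$ is loss-free if and only if it is constant.*
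2. *If $\gamma$ is random with a Lebesgue density, then $\Theta(\psi_\gamma)$ has a density with respect to Lebesgue measure on $\mathcal A$.*

### 3.2 Loss-Free Contrasts

**Corollary 1.** *The following statements hold for arbitrary laws.*

1. *The contrast $\sum_ja_j\theta_\psi(F_j)$ is loss-free if and only if $\sum_ja_j\langle F_j\rangle=0$. If it is loss-free and the means exist, it equals $\sum_ja_jEY_j$.*
2. *The value $\tau_\psi(x)$ is loss-free if and only if $F_{0,x}$ and $F_{1,x}$ are both symmetric or are translates of each other.*
3. *All differences $\tau_\psi(x)-\tau_\psi(x')$, with $x,x'$ in a set $\mathcal X$, are loss-free if and only if one of the following holds:*
   - *the condition in part 2 holds at every $x\in\mathcal X$;*
   - *there are laws $P,Q$ such that, at every $x\in\mathcal X$, the pair $(\langle F_{1,x}\rangle,\langle F_{0,x}\rangle)$ equals $(\langle P\rangle,\langle Q\rangle)$ or $(-\langle Q\rangle,-\langle P\rangle)$.*

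**Remark 3.** In practice, residuals are often divided by a scale $c_j$ chosen separately for each $j$. If $c_j$ does not depend on $\psi$, the target is $c_j$ times the M-functional of $Y_j/c_j$. Part 1 then applies to the laws of $Y_j/c_j$, with coefficients $a_jc_j$.

### 3.3 Stability Properties

Part 2 of Corollary 1 says that a loss-free effect requires either no asymmetry or no departure from a shift. We now show that a nearly loss-free effect requires the product of the two to be small.

Fix $x$, and in this subsection write $F_0,F_1$ for the distribution functions of the two arms. Define

$$\omega=\sup_{\psi,\tilde\psi\in\Psi}|\tau_\psi(x)-\tau_{\tilde\psi}(x)|,\qquad A(F)=\inf_\theta\sup_u|1-F(\theta+u)-F(\theta-u)|.$$

For continuous $F$, the asymmetry $A(F)$ is the Kolmogorov distance from $F$ to its nearest mirror image. Neither quantity changes when an arm is translated.

**Theorem 3.** *Suppose $F_0,F_1$ have densities bounded by $L$, and translate each so that $\theta_{\tanh}(F_t)=0$. Let $R>0$ satisfy $\eta_R:=\max_tF_t(\mathbb R\setminus[-R,R])\le1/2$. Then*

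$$\max_tA(F_t)\cdot\big(\|F_1-F_0\|_\infty-3\eta_R\big)\le CL^2R\,\omega,$$

*where $C$ is an absolute constant. One may take $C=2\times10^5$.*

*Moreover, for all $a,b\in(0,1/4]$ there are laws on $[-1/2,1/2]$, with densities at most $3/2$, such that*

$$A(F_0)\ge\frac{2a}{5\pi},\qquad \inf_z\|F_1(\cdot+z)-F_0\|_\infty\ge\frac b{10\pi},\qquad \omega\le\frac{4ab}\pi .$$

The second statement shows that the product has the right order. We have not tried to optimize $C$.

## 4. Asymptotic Properties of a Test

Fix distinct pairs $(t_j,x_j)$ and nonzero coefficients $a_j$, and let $F_j=F_{t_j,x_j}$. We test

$$H_0:\ \sum_ja_j\theta_\psi(F_j)\ \text{ is loss-free}.$$

Following Hausman (1978), we compare two estimators. Following Bierens (1990), we obtain consistency by drawing a parameter of an analytic family at random.

Let $\hat W_{ij}=K\{(X_{i1}-x_j)/h\}1\{T_i=t_j\}/\hat\pi_{t_j}(X_i)$. Let $\hat\theta_j(\psi)$ solve $\sum_i\hat W_{ij}\psi(Y_i-\theta)=0$, as in Mo and Wang (2026), and put

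$$\hat\varphi_{j,\psi}(y)=\frac{\psi(y-\hat\theta_j(\psi))}{\sum_i\hat W_{ij}\psi'(Y_i-\hat\theta_j(\psi))}.$$

With $\psi_\gamma$ from (3.1), the statistic is

$$Z_n=\frac{\sum_ja_j\{\hat\theta_j(\psi_\gamma)-\hat\theta_j(\tanh)\}}{\big[\sum_ja_j^2\sum_i\hat W_{ij}^2\{\hat\varphi_{j,\psi_\gamma}(Y_i)-\hat\varphi_{j,\tanh}(Y_i)\}^2\big]^{1/2}}.$$

**Assumption 3.**

- (a) $\sup_x|\hat\pi_t(x)-\pi_t(x)|=O_p(n^{-1/2})$ for $t=0,1$.
- (b) $K$ is a bounded, symmetric probability density with bounded support. The bandwidth satisfies $nh^d\to\infty$ and $nh^{d+4}\to0$.
- (c) Near each $x_j$, the density $g$ of $X_1$ is positive and twice continuously differentiable. For every bounded Lipschitz $\varphi$, the function $\int\varphi\,dF_{t_j,x}$ is twice continuously differentiable there, and $E\{\varphi(Y^{(t_j)})/\pi_{t_j}(X)\mid X_1=x\}$ is continuous there.
- (d) Each $F_j$ is atomless.

**Theorem 4.** *Under Assumptions 1 and 3, the following holds for Lebesgue-almost every $\gamma$. If $H_0$ is true, then $Z_n\to N(0,1)$ in distribution. If $H_0$ is false, then $|Z_n|\to\infty$ in probability.*

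We may thus draw $\gamma$ once from any density, independently of the data, and compare $|Z_n|$ with a normal quantile. The guarantee is for each fixed distribution of the data and is not uniform.

## 5. Examples

### 5.1 The Simulation Design of Mo and Wang

In that design, $F_{0,x}$ is the law of an error $e$. The law $F_{1,x}$ is a translate of the law of $U+e$, where $U=-X_2+3\tanh(0.5X_3)$ is nondegenerate and independent of $e$. Under the two asymmetric contaminations, $e$ is asymmetric and $U+e$ is not a translate of it. By Corollary 1, the level of the robust CATE depends on the loss, but its shape does not. For every $\psi\in\Psi$, the population bias of the curve is therefore constant in $x$.

Heteroscedasticity removes this protection. Suppose the laws are those of $m_j+c_je$, with $e$ asymmetric and the scales $c_j>0$ distinct. They are pairwise noncongruent, so no nonzero linear contrast is loss-free.

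### 5.2 Agreement of All Huber Losses

A common sensitivity check varies the tuning constant of Huber's loss. This check cannot replace the perturbations in Theorem 1.

**Proposition 1.** *Let $F_0$ be asymmetric, with a positive density and a finite mean. Put $V(y)=\int|y-z|F_0(dz)$, and define $F_1$ by*

$$2F_1(y)-1=\{1-e^{-V(y)}\}\{2F_0(y)-1\}.$$

*Then $F_0$ and $F_1$ have the same mean, the same median, and the same Huber functional for every tuning constant. Nevertheless, $\theta_\psi(F_1)-\theta_\psi(F_0)$ is not loss-free.*

## 6. Conclusions and Future Directions

A finite linear contrast of robust locations is free of the loss exactly when the asymmetric types of the outcome laws cancel. No other analytic identity holds, and the cancellation can be tested with two losses.

Three questions remain. First, our classification covers finitely many laws at a time. It does not cover averages such as $\int\tau_\psi(x)g(x)\,dx$. Second, we have a quantitative bound only for two laws. Third, we have not studied the finite-sample power of the test, which will depend on the distribution of $\gamma$.

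## Supplementary Materials

### S1. Three Lemmas

Let $\phi_j$ be the characteristic function of $F_j$, and define

$$p_j(\theta,s)=E\tanh\{s(Y_j-\theta)\},\qquad q_j(\theta,\xi)=E\sin\{\xi(Y_j-\theta)\}=\operatorname{Im}\{e^{-i\xi\theta}\phi_j(\xi)\}.$$

A dot denotes differentiation in $\theta$, so $\ddot q_j=-\xi^2q_j$. For all small $\xi>0$ we have $\phi_j(\xi)\ne0$, and $q_j(\cdot,\xi)$ is then a nonzero sinusoid of frequency $\xi$.

The function $\tanh$ is bounded and holomorphic within distance $1/2$ of the set $\{|\operatorname{Im}z|\le|\operatorname{Re}z|\}$. Hence $p_j$ is real-analytic on $\mathbb R\times(0,\infty)$.

**Lemma S1.** *For real $b_j$ and $\theta_j$, the following are equivalent:*

- *(a) $\sum_jb_jp_j(\theta_j,s)=0$ for all $s\in[1,2]$;*
- *(b) $\sum_jb_jq_j(\theta_j,\xi)=0$ for all $\xi$;*
- *(c) the signed measure $\mu=\sum_jb_j\operatorname{Law}(Y_j-\theta_j)$ is symmetric about zero.*

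*Proof.* Uniqueness of Fourier transforms gives (b)⇔(c), and (c)⇒(a) is clear. Assume (a), and put $\mu^\circ(B)=\mu(B)-\mu(-B)$ for $B\subset(0,\infty)$. By analyticity, $\int\tanh(sy)\mu^\circ(dy)=0$ for all $s>0$. Differentiating in $s$ gives $\int y\operatorname{sech}^2(sy)\mu^\circ(dy)=0$. Multiply by $s^{i\zeta}$, with $\zeta$ real, and integrate over $s>0$. Fubini's theorem yields

$$\int_0^\infty u^{i\zeta}\operatorname{sech}^2u\,du\cdot\int y^{-i\zeta}\mu^\circ(dy)=0 .$$

The first factor is analytic in $\zeta$ and equals one at zero, so its zeros are isolated. The second is continuous, so it vanishes identically. It is the Fourier transform of the image of $\mu^\circ$ under the logarithm. Hence $\mu^\circ=0$. ∎

**Lemma S2.** *Let $0<\xi_1<\dots<\xi_m$ satisfy $\phi_1(\xi_k)\neq0$ for all $k$. As $\theta$ ranges over any nonempty open interval, the vectors $(q_1(\theta,\xi_k))_{k\le m}$ span $\mathbb R^m$.*

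*Proof.* Nonzero sinusoids with distinct positive frequencies are linearly independent on every open interval. ∎

**Lemma S3.** *Let $\sigma$ be continuously differentiable on an open interval $I$, with $\sigma'\neq0$, and let $\lambda$ be a function with no zeros on $I$. If*

$$q_2(\sigma(\theta),\xi)=\lambda(\theta)q_1(\theta,\xi)\quad\text{for all }\theta\in I,\ \xi\in\mathbb R,$$

*then $F_1$ and $F_2$ are congruent.*

*Proof.* We first show that $\sigma$ and $\lambda$ are analytic on a subinterval. Take small $0<\xi_1<\xi_2$, and shrink $I$ so that $q_1(\theta,\xi_1)\neq0$ on $I$. The ratios $R_j=q_j(\cdot,\xi_2)/q_j(\cdot,\xi_1)$ are analytic and nonconstant on $I$ and $\sigma(I)$, respectively, and $R_2\circ\sigma=R_1$. Shrink $I$ again so that $R_2'\ne0$ on $\sigma(I)$. Then $\sigma=R_2^{-1}\circ R_1$ is analytic, and so is $\lambda=q_2(\sigma,\xi_1)/q_1(\cdot,\xi_1)$.

Write $y(\theta)=q_1(\theta,\xi)$. Differentiate the hypothesis twice, use $\ddot q_j=-\xi^2q_j$, and eliminate $\dot q_2$. The result is

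$$\Big(2\lambda'-\frac{\lambda\sigma''}{\sigma'}\Big)y'=\Big\{\frac{\lambda'\sigma''}{\sigma'}-\lambda''+\xi^2\lambda(1-\sigma'^2)\Big\}y. \tag{S.1}$$

Suppose the coefficient of $y'$ is nonzero on a subinterval. There $y'=(\alpha+\beta\xi^2)y$, with smooth functions $\alpha,\beta$ that do not depend on $\xi$. Differentiating once more gives

$$\{\alpha'+\alpha^2+(1+\beta'+2\alpha\beta)\xi^2+\beta^2\xi^4\}\,y=0 .$$

For each small $\xi>0$ the zeros of $y$ are isolated, so the expression in braces vanishes throughout the subinterval. Its $\xi^4$ coefficient gives $\beta\equiv0$. Its $\xi^2$ coefficient then gives $1=0$, a contradiction.

Hence the left side of (S.1) vanishes on $I$. By the same reasoning, the $\xi^2$ coefficient on the right vanishes, so $\sigma'^2=1$. Thus $\sigma(\theta)=\varsigma\theta+b$ with $\varsigma=\pm1$. The coefficient of $y'$ is now $2\lambda'$, so $\lambda$ is constant.

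Let $\tilde\phi$ be the characteristic function of $\varsigma(Y_2-b)$. The hypothesis becomes

$$\operatorname{Im}\big[e^{-i\xi\theta}\{\varsigma\tilde\phi(\xi)-\lambda\phi_1(\xi)\}\big]=0,\qquad\theta\in I.$$

Therefore $\varsigma\tilde\phi(\xi)=\lambda\phi_1(\xi)$ for $\xi\ne0$. Letting $\xi\to0$ gives $\lambda=\varsigma$, and so $\tilde\phi=\phi_1$. ∎

### S2. Proof of Theorem 1

*Step 1: coordinates.* Let $r$ be the maximum, over $\|\nu\|<\epsilon$, of the dimension of the span of the functions $q_j(\theta_j(\nu),\cdot)$, $j\le J$. Let $\bar\nu$ attain it. Since the laws are asymmetric, no function $q_j(\theta,\cdot)$ vanishes identically, and $r\ge1$.

Relabel so that the first $r$ functions are independent at $\bar\nu$. By Lemma S1, there are $s_1,\dots,s_r\in[1,2]$ for which the matrix

$$\big(p_j(\theta_j(\nu),s_i)\big)_{i,j\le r} \tag{S.2}$$

is nonsingular at $\nu=\bar\nu$.

Put $\nu_w=\bar\nu+\sum_iw_i\delta_{s_i}$, and take $w$ in a small open cube $(0,\rho)^r$. Then $\|\nu_w\|<\epsilon$, and (S.2) remains nonsingular. By the implicit function theorem, each $\theta_j=\theta_j(\nu_w)$ is continuously differentiable in $w$, with

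$$\frac{\partial\theta_j}{\partial w_i}=\frac{p_j(\theta_j,s_i)}{m_j},\qquad m_j=-\frac{\partial}{\partial\theta}E\psi_{\nu_w}(Y_j-\theta)\Big|_{\theta=\theta_j}\ne0 . \tag{S.3}$$

So $w\mapsto(\theta_1,\dots,\theta_r)$ is a local diffeomorphism. If $r=J$, the theorem follows. We assume $r<J$ and derive a contradiction.

*Step 2: a linear dependence.* Use $u=(\theta_1,\dots,\theta_r)$ as coordinates on an open box, and write $\theta_{r+1}=\sigma(u)$. By the maximality of $r$,

$$q_{r+1}(\sigma(u),\cdot)=\sum_{j\le r}\lambda_j(u)\,q_j(u_j,\cdot) \tag{S.4}$$

for some coefficients $\lambda_j(u)$. At no point do they all vanish, since $F_{r+1}$ is asymmetric.

By Lemma S1, (S.4) also holds with $p$ in place of $q$. Evaluating that version at $s_1,\dots,s_r$ and inverting (S.2) shows that the $\lambda_j$ are continuously differentiable. Combining it with (S.3) gives

$$\sigma_j:=\frac{\partial\sigma}{\partial u_j}=\frac{\lambda_jm_j}{m_{r+1}}. \tag{S.5}$$

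Thus $\sigma_j\neq0$ exactly when $\lambda_j\ne0$.

*Step 3: one nonzero coefficient.* Suppose that exactly one $\lambda_j$ is nonzero at each point. After shrinking the box and relabeling, it is always $\lambda_1$. Fix $u_2,\dots,u_r$. By (S.4), (S.5) and Lemma S3, the laws $F_1$ and $F_{r+1}$ are congruent, contrary to the hypothesis.

*Step 4: at least two nonzero coefficients.* Otherwise, after shrinking and relabeling, $\lambda_1\lambda_2\ne0$ on the box. Differentiating (S.4) gives

$$\sigma_j\dot q_{r+1}=\lambda_j\dot q_j+\sum_{k\le r}\frac{\partial\lambda_k}{\partial u_j}q_k,\qquad j=1,2.$$

Eliminating $\dot q_{r+1}$, we find that $\sigma_2\lambda_1\dot q_1-\sigma_1\lambda_2\dot q_2$ is a linear combination of $q_1,\dots,q_r$. Its coefficients are continuous in $u$ and do not depend on $\xi$.

Fix $u_2,\dots,u_r$, and evaluate all functions at $r+2$ frequencies chosen as in Lemma S2. Let $v(u_1)\in\mathbb R^{r+2}$ be the vector obtained from $q_1(u_1,\cdot)$. Let $\mathcal W$ be the span of the vectors obtained from $\dot q_2,q_2,\dots,q_r$. This space does not depend on $u_1$, and its dimension is at most $r$.

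Since $\sigma_2\lambda_1\ne0$, we have

$$v'(u_1)-\beta(u_1)v(u_1)\in\mathcal W$$

for a continuous scalar function $\beta$. The image $\bar v$ of $v$ in $\mathbb R^{r+2}/\mathcal W$ solves $\bar v'=\beta\bar v$, so it stays on one line through the origin. Hence $v$ stays in a subspace of dimension at most $r+1$. This contradicts Lemma S2. ∎

### S3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Relabel so that $F_1,\dots,F_r$ represent the asymmetric congruence classes, and identify $\mathcal A$ with $\mathbb R^r$. Theorem 1, with $\psi_0=\tanh$, gives an open set of vectors $(\theta_1,\dots,\theta_r)$. Each is attained by a finite positive combination of scores $\tanh(s_i\,\cdot)$.

For such a combination, the origin of $\mathbb R^r$ lies in the convex hull of the vectors $(p_j(\theta_j,s_i))_{j\le r}$. By Carathéodory's theorem, at most $r+1$ of the scales suffice to produce the same roots. Splitting a term if necessary gives a score of the form (3.1). This proves the first claim of part 1. The second follows because an analytic function that is constant on an open set is constant.

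The map $\gamma\mapsto\Theta(\psi_\gamma)$ is real-analytic, by the analytic implicit function theorem and $\dot p_j<0$. Its image has positive measure, so by Sard's theorem its derivative has rank $r$ somewhere. Some $r\times r$ minor is therefore a nonzero analytic function on a connected set, and it is nonzero almost everywhere. Near each point where it is nonzero the map is a submersion, so preimages of null sets are null. This proves part 2. ∎

*Proof of Corollary 1.* By (2.1), the contrast equals a constant plus $\sum_Pc_P\theta_\psi(P)$, where $c_P$ is the coefficient of $e_P$ in $\sum_ja_j\langle F_j\rangle$. By Theorem 2, it is loss-free exactly when every $c_P$ is zero. It is then constant on $\mathcal A$, which contains the vector of means when they exist. This proves part 1.

Part 2 is the case $\langle F_{1,x}\rangle=\langle F_{0,x}\rangle$. For part 3, the condition from part 1 is that $\langle F_{1,x}\rangle-\langle F_{0,x}\rangle$ does not depend on $x$. A nonzero sum of two elements of $\{0\}\cup\{\pm e_P\}$ determines its summands up to order. This gives the two stated cases. ∎

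### S4. Proof of Theorem 3

Put $D_t(\theta,u)=1-F_t(\theta+u)-F_t(\theta-u)$, which is even in $u$. After scaling, the members of $\Psi$ are the scores $\psi(y)=\operatorname{sign}(y)\,\nu([0,|y|])$, where $\nu$ is an atomless probability measure with support $[0,\infty)$. For such a score,

$$\int\psi(y-\theta)F_t(dy)=\int D_t(\theta,u)\,\nu(du).$$

We may assume that $\omega<\infty$ and that $A(F_0)=\max_tA(F_t)>0$. Put $\Delta=2L\omega$. The centering gives $|\theta_\psi(F_1)-\theta_\psi(F_0)|\le\omega$, and $D_1$ is $2L$-Lipschitz in $\theta$. Hence

$$\int D_0(\theta,u)\,\nu(du)=0\quad\Longrightarrow\quad\Big|\int D_1(\theta,u)\,\nu(du)\Big|\le\Delta. \tag{S.6}$$

If $D_0(\theta,\cdot)$ takes both signs, (S.6) extends to every probability measure $\nu$ on $[0,\infty)$. To see this, approximate $\nu$ weakly by atomless measures of full support. Then restore the left-hand equality by mixing in a vanishing multiple of one of two fixed such measures, under which $D_0(\theta,\cdot)$ has integrals of opposite signs.

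*Step 1: approximate proportionality.* The function $\sup_uD_0(\theta,u)+\inf_uD_0(\theta,u)$ is continuous in $\theta$ and changes sign. In Steps 1 and 2 only, move the origin to one of its zeros. There are then $u_\pm\ge0$ with

$$D_0(0,u_\pm)=\pm A,\qquad A:=\|D_0(0,\cdot)\|_\infty\ge A(F_0).$$

Choose $\ell$ such that $\sup_y\{F_0(y)-F_0(y-\ell)\}=A/4$, and put $\delta=\ell/2$. Note that $\ell\ge A/(4L)$. For $|\theta|\le\delta$,

$$\|D_0(\theta,\cdot)\|_\infty\le3A/2,\qquad \pm D_0(\theta,u_\pm)\ge A/2. \tag{S.7}$$

Fix such a $\theta$. Put $\lambda_\theta=D_1(\theta,u_+)/D_0(\theta,u_+)$ and $\mathcal E=D_1(\theta,\cdot)-\lambda_\theta D_0(\theta,\cdot)$, so that $\mathcal E(u_+)=0$.

If $D_0(\theta,u)\le0$, apply (S.6) to the measure on $\{u,u_+\}$ under which $D_0(\theta,\cdot)$ has integral zero. By (S.7), this measure gives $u$ weight at least $1/4$, so $|\mathcal E(u)|\le4\Delta$. If $D_0(\theta,u)>0$, use $\{u,u_-\}$ instead, which gives $|\mathcal E(u)|\le4(\Delta+3\Delta)$. Thus

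$$\|D_1(\theta,\cdot)-\lambda_\theta D_0(\theta,\cdot)\|_\infty\le16\Delta,\qquad|\theta|\le\delta. \tag{S.8}$$

*Step 2: a common factor.* Both $D_0$ and $D_1$ satisfy

$$D_t(\delta,u)+D_t(-\delta,u)=D_t(0,u+\delta)+D_t(0,u-\delta).$$

Put $\alpha=\lambda_\delta-\lambda_0$, $\beta=\lambda_{-\delta}-\lambda_0$ and $B(u)=D_0(-\delta,u)-D_0(\delta,u)$. Then $B\ge0$ and $\sup_uB(u)\ge A/4$. The identity and (S.8) give

$$|(\alpha+\beta)D_0(\delta,u)+\beta B(u)|\le64\Delta\quad\text{for all }u.$$

At one of $u_+$ and $u_-$, the two terms do not have opposite signs. Hence $|\alpha+\beta|A\le128\Delta$. It follows that $|\beta|A/4\le64\Delta+192\Delta$, that is, $|\beta|A\le1024\Delta$.

With $\lambda=\lambda_0$, (S.7) and (S.8) now give $\|D_1(-\delta,\cdot)-\lambda D_0(-\delta,\cdot)\|_\infty\le1552\Delta$. Subtract the values of $D_1-\lambda D_0$ at $(0,y)$ and $(-\delta,y-\delta)$. We obtain

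$$|F_1(I)-\lambda F_0(I)|\le\varepsilon:=1568\Delta\quad\text{for every interval }I\text{ of length }\ell. \tag{S.9}$$

*Step 3: summation.* Return to the original origin. Since $F_0([-R,R])\ge1/2>A/4$, we have $\ell<2R$. So $k=\lceil2R/\ell\rceil$ satisfies $k\le4R/\ell\le16LR/A$.

Summing (S.9) gives $|F_1(I_y)-\lambda F_0(I_y)|\le k\varepsilon$ for $I_y=(y-k\ell,y]$. At $y=R$ both masses lie in $[1-\eta_R,1]$, so $|\lambda-1|\le2(k\varepsilon+\eta_R)$. For $|y|\le R$ we have $y-k\ell\le-R$, and therefore

$$|F_1(y)-F_0(y)|\le k\varepsilon+|\lambda-1|+\eta_R\le3k\varepsilon+3\eta_R .$$

For $|y|>R$, the left side is at most $\eta_R$. Since $3k\varepsilon\le150528\,L^2R\omega/A$, the first statement follows.

*The example.* On $[-1/2,1/2]$, take the densities

$$f_0(y)=1+a\sin(4\pi y)1\{|y|\le1/4\},\qquad f_1(y)=f_0(y)+b\cos(4\pi y)1\{|y|\le1/4\}.$$

Both lie between $1/2$ and $3/2$. We have $D_0(0,0)=a/\pi$, and $D_0(\theta,3/8)=-2\theta$ for $|\theta|\le1/8$. As $D_0$ is nonincreasing and $3$-Lipschitz in $\theta$, this gives $A(F_0)\ge2a/(5\pi)$.

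Similarly, $F_1(1/8)-F_0(1/8)=b/(4\pi)$, and $F_1(3/8+z)-F_0(3/8)=z$ for $|z|\le1/8$. As $F_1$ is nondecreasing and $3/2$-Lipschitz, every translate of $F_1$ is at distance at least $b/(10\pi)$ from $F_0$.

Finally, fix $\psi\in\Psi$ with measure $\nu$, and put $\nu_*=\nu([0,3/8])>0$. On $[-1/8,1/8]$, both functions $\int D_t(\theta,u)\nu(du)$ decrease at rate at least $\nu_*$. For $u\ge0$ and $|\theta|\le1/8$,

$$|D_0(0,u)|\le\frac a\pi1\{u\le1/4\},\qquad|D_1(\theta,u)-D_0(\theta,u)|\le2b|\theta|\,1\{u\le3/8\}.$$

The second bound holds because $F_1-F_0$ is odd, $b$-Lipschitz and supported in $[-1/4,1/4]$. The first bound gives $|\theta_\psi(F_0)|\le a/\pi$. Since $(a+2ab)/\pi<1/8$, the second then gives $|\theta_\psi(F_1)-\theta_\psi(F_0)|\le2ab/\pi$. Hence $\omega\le4ab/\pi$. ∎

### S5. Proof of Theorem 4

Put $N=nh^d$, and let $W_{ij}$ be the weights computed with the true propensity score. For bounded Lipschitz $\varphi$, Assumptions 1 and 3 give

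$$E\Big\{N^{-1}\sum_iW_{ij}\varphi(Y_i)\Big\}=g(x_j)\int\varphi\,dF_j+O(h^2),$$

and the variance of this sum is $O(N^{-1})$. Replacing $W_{ij}$ by $\hat W_{ij}$ changes the sum by $O_p(n^{-1/2})=o_p(N^{-1/2})$.

Let $\psi$ be $\psi_\gamma$ or $\tanh$, and write $\theta_j=\theta_\psi(F_j)$. Monotonicity of $\psi$ gives $\hat\theta_j(\psi)\to\theta_j$ in probability. Since $\psi'$ is bounded and Lipschitz, the mean value theorem gives

$$\sqrt N\{\hat\theta_j(\psi)-\theta_j\}=N^{-1/2}\sum_iW_{ij}\varphi_{j,\psi}(Y_i)+o_p(1),\qquad\varphi_{j,\psi}(y)=\frac{\psi(y-\theta_j)}{g(x_j)E\psi'(Y_j-\theta_j)}.$$

The sum on the right has mean $O(\sqrt Nh^2)=o(1)$, and its terms are bounded by a constant times $N^{-1/2}$. For small $h$, different values of $j$ use disjoint sets of observations.

Put $\chi_j=\varphi_{j,\psi_\gamma}-\varphi_{j,\tanh}$. By Lindeberg's theorem, the numerator of $Z_n$, centered at its population value and multiplied by $\sqrt N$, is asymptotically $N(0,v)$, where

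$$v=\|K\|_2^2\sum_ja_j^2\,g(x_j)\,E\{\chi_j(Y^{(t_j)})^2/\pi_{t_j}(X)\mid X_1=x_j\}.$$

The same law of large numbers, applied with squared weights, shows that $N$ times the squared denominator converges in probability to $v$.

If $v=0$, then $\chi_1=0$ almost surely under $F_1$. As $F_1$ is atomless and $\chi_1$ is analytic, $\chi_1\equiv0$. So $\psi_\gamma$ is proportional to a translate of $\tanh$. Comparing the exponential rates at which the two functions approach their limits gives $\min_is_i=1$. Hence $v>0$ for almost every $\gamma$.

Under $H_0$, the population value of the numerator is zero, and $Z_n\to N(0,1)$. Otherwise the contrast is a nonconstant affine function on $\mathcal A$, and its level sets are null. By part 2 of Theorem 2, the population value is nonzero for almost every $\gamma$. The denominator tends to zero, so $|Z_n|\to\infty$. ∎

### S6. Proof of Proposition 1

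The function $V$ is positive and satisfies $V'=2F_0-1$. Both $1-e^{-V}$ and $|2F_0-1|$ increase with the distance from the median of $F_0$ on either side, and both tend to one. Hence $F_1$ is a continuous, strictly increasing distribution function with the same median. It has a finite mean, because $1-|2F_1-1|\le e^{-V}+1-|2F_0-1|$ and the right side is integrable.

Put $V_1(y)=\int|y-z|F_1(dz)$. Then $V_1'=(1-e^{-V})V'$, so $V_1=V+e^{-V}+\text{const}$. This is a strictly increasing function of $V$.

Huber's score with tuning constant $c$ is $(|u+c|-|u-c|)/2$. The Huber functional of $F_0$ therefore solves $V(\theta-c)=V(\theta+c)$, and that of $F_1$ solves the same equation with $V_1$. The two equations are equivalent.

As $y\to\pm\infty$, $V_1(y)-V(y)$ tends to $\mp$ the difference of the means. The two limits are equal, so the means agree.

Finally, $F_1\ne F_0$ and their medians agree, so they are not translates. Since $F_0$ is asymmetric, part 2 of Corollary 1 applies. ∎
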